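# On The Smallest Reference Measure In The Law Of Large Numbers For Adaptive Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang proved a weak law of large numbers (WLLN) for adaptive Metropolis-Hastings algorithms and functions $g$ that are integrable under both the target $\pi$ and a reference measure $\lambda$. We ask how small $\lambda$ can be. Consider the target $\pi(x)\propto e^{-|x|^p}$ on $\mathbb R^d$, $p\ge1$, and Gaussian random walk proposals with covariance between $c_1I$ and $c_2I$, where $c_1<c_2$. We show that there is a smallest measure that works for every diminishing adaptation, namely
$$(1\vee|x|)^{(c_2/c_1)(d-1)}\,\pi(dx).$$
Thus $\pi$-integrability is enough in dimension one and in no higher dimension, even for a Gaussian target. We also obtain the corresponding strong law, an exact integral test for radial functions, and a sufficient condition for non-radial targets.

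## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own past to choose among kernels $\{P_\gamma\}_{\gamma\in\mathcal Y}$ that share a stationary distribution $\pi$. In the notation of Roberts and Rosenthal [11] (2007), it is a process $(X_n,\Gamma_n)$ with fixed starting values, adapted to a filtration $\mathcal G_n$, such that
$$P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A).\tag{1.1}$$
The rule that produces $\Gamma_n$ is called the adaptive scheme. With the total variation norm, put
$$D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|,\qquad \bar g_n=\frac1n\sum_{i=1}^ng(X_i).$$
It is shown in [11] that $\bar g_n\to\pi(g)$ in probability for bounded $g$ under two conditions:

(a) [Simultaneous Uniform Ergodicity] $\sup_{x,\gamma}\|P_\gamma^N(x,\cdot)-\pi\|\to0$ as $N\to\infty$;

(b) [Diminishing Adaptation] $D_n\to0$ in probability.

Yang [13] showed that this can fail for unbounded $g$, using kernels that send the chain into a $\pi$-null set. The same paper proves the following positive result.

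**Theorem 1.1** (Yang). *Let the $P_\gamma$ be ergodic Metropolis-Hastings kernels whose proposals have uniformly bounded densities $f_\gamma(x,y)$ with respect to a finite measure $\lambda\gg\pi$. Suppose that $f_\gamma(x,y)$ is continuous in $(x,\gamma)$, which ranges over a compact metric space, and that (b) holds. Then the WLLN holds whenever $\lambda(|g|)<\infty$ and $\pi(|g|)<\infty$.*

Other results for unbounded $g$ require pointwise control. Andrieu and Moulines [1] (2006) and Atchadé and Fort [2] (2010) bound $g$ by a power of a drift function, and Brown and Rosenthal [3] (2024) treat Lipschitz functions. For the Adaptive Metropolis algorithm of Haario et al. [8] (2001) on light-tailed targets, Saksman and Vihola [12] (2010) allow $|g|\le C\pi^{-s}$ with $s<1/2$. Fort et al. [5] (2011) allow every $s<1$.

A Markov chain needs only $\pi(|g|)<\infty$. The second measure in Theorem 1.1 therefore raises two questions.

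**Question 1.** Is $\lambda(|g|)<\infty$ needed in Theorem 1.1?

**Question 2.** On an unbounded space, which measures can play the part of $\lambda$? Is there a smallest one?

We study Question 2 for the parameter space that [13] uses for the Adaptive Metropolis algorithm:
$$\mathcal Y=\{\gamma=\gamma^T:\ c_1I\le\gamma\le c_2I\},\qquad 0<c_1<c_2,\qquad\Lambda=c_2/c_1 .$$
The kernel $P_\gamma$ on $\mathbb R^d$ proposes $y=x+Z$ with $Z\sim N(0,\gamma)$, and accepts with probability $\alpha(x,y)=1\wedge\pi(y)/\pi(x)$. Our main case is

**(R)** $\pi(x)\propto e^{-|x|^p}$ for some $p\ge1$.

Call a Borel measure $\lambda$ *admissible* if the WLLN holds for every scheme satisfying (b), all starting values, and every $g$ with $\lambda(|g|)+\pi(|g|)<\infty$.

**Theorem 1.2.** *Under (R), $\lambda$ is admissible if and only if, for some $C<\infty$,*
$$(1\vee|x|)^{\Lambda(d-1)}\pi(dx)\le C(\lambda+\pi)(dx).$$

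The exponent does not depend on $p$, and for $d\ge2$ it does not tend to zero as $\Lambda\downarrow1$. We prove sufficiency for a larger class of targets.

**(T)** The density $\pi$ is positive and continuous. There are $p\ge1$, $\kappa\ge0$ and a Lipschitz function $\rho:\mathbb R^d\to[1,\infty)$ such that, for large $|x|$, $\rho$ is $C^3$ and
$$\pi=C_0e^{-\rho^p},\quad\rho\ge c|x|,\quad|\nabla\rho|\ge c,\quad\|\nabla^2\rho\|\le C|x|^{-1},\quad\|\nabla^3\rho\|\le C|x|^{-2},$$
$$\rho\operatorname{tr}\big[(\nabla^2\rho)_+\big]\le\kappa|\nabla\rho|^2+C|x|^{-1}.\tag{1.2}$$

The other conditions imply (1.2) for some $\kappa$. Case (R) has $\rho=1\vee|x|$ and $\kappa=d-1$, and we always make this choice there. Condition (T) also holds when $-\log\pi$ is a polynomial whose leading form is positive off the origin, with $\kappa=0$ if $d=1$. Define
$$K=\Lambda\kappa,\qquad\lambda_*=\rho^K\pi,\qquad\text{and, under (R),}\quad\lambda_{\rm rad}=\rho^{(\Lambda-1)(d-1)}\pi .$$

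The class $L^1(\lambda_*)$ contains every $g$ with $|g|\le C\pi^{-s}$, $s<1$, and imposes no pointwise bound. Unlike [5, 12], we keep the covariances in $\mathcal Y$, but we allow any scheme and assume no rate in (b).

Section 2 proves necessity in Theorem 1.2, and Section 3 proves sufficiency together with a strong law. Section 4 answers Question 1.

Throughout, functions are measurable and real valued, matrices carry the operator norm, and $\hat x=x/|x|$. Constants $c,C>0$ may change from line to line and are uniform in $\gamma$. By the *martingale strong law* we mean that $n^{-1}\sum_{i\le n}\xi_i\to0$ a.s. for martingale differences with $\sum_n E\xi_n^2/n^2<\infty$.

## 2 A Counterexample

Fix the starting values. Call $g$ *bad* if there are a scheme and deterministic sequences $\epsilon_n\to0$, $n_k\to\infty$ such that
$$\|\Gamma_{n+1}-\Gamma_n\|\le\epsilon_n\ \text{ on every path},\qquad\bar g_{n_k}\to\infty\ \text{ a.s.}$$
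Since $D_n\le\|N(0,\Gamma_{n+1})-N(0,\Gamma_n)\|\le C\epsilon_n$, such a scheme satisfies (b).

**Theorem 2.1.** *Assume (R) and $d\ge2$.*

*(i) If $\lambda_*\le C(\lambda+\pi)$ holds for no $C$, then there is a bad, locally bounded $g\ge0$ with $\lambda(g)+\pi(g)<\infty$.*

*(ii) Every radial $g\ge0$ with $\pi(g)<\infty=\lambda_{\rm rad}(g)$ is bad.*

The scheme combines two effects. The covariance
$$\gamma^*(x)=c_1\hat x\hat x^T+c_2(I-\hat x\hat x^T),\qquad\gamma^*(0)=c_1I,$$
increases the mass at radius $r$ by a factor of order $r^{(\Lambda-1)(d-1)}$. A second covariance then sends a fixed fraction of this mass into one unit ball, which gains another factor $r^{d-1}$.

The field $\gamma^*$ is familiar from the elliptic random walks of Georgiou et al. [7] (2015). The number $1+\Lambda(d-1)$ is also known as an effective dimension for Pucci's extremal operators; see Cutrì and Leoni [4] (2000). Here, however, no diffusion approximation is available, since for $p>1$ the acceptance probability tends to a step function in the tails.

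### 2.1 Some Technical Results

This subsection assumes only (T). The main tool is that $1/\pi$ is almost harmonic for all the kernels at once. Since $\pi(x)\alpha(x,y)=\pi(y)\alpha(y,x)$,
$$\begin{aligned}\mathcal L_\gamma f(x)&:=\pi(x)\,P_\gamma(f/\pi)(x)-f(x)\\&=E\big[\alpha(x+Z,x)\,(f(x+Z)-f(x))\big]+m_\gamma(x)f(x),\end{aligned}\tag{2.1}$$
where $m_\gamma(x)=E[\alpha(x+Z,x)-\alpha(x,x+Z)]$.

For large $|x|$, with derivatives evaluated at $x$, write
$$t=\rho(x),\quad S=\rho(x+Z)-t,\quad L=\nabla\rho\cdot Z,\quad\sigma^2=\nabla\rho^T\gamma\nabla\rho,\quad v=\gamma\nabla\rho/\sigma^2.$$
Then $c\le\sigma^2\le C$ and $|S|\le C|Z|$. Also $Z=Lv+W$ with $W$ independent of $L$.

Let $\ell=\log t$ and $G=\{|Z|\le\ell\}$. The probability of $G^c$ is smaller than every power of $1/t$. Put $\theta=\frac12$ if $p=1$, and $\theta=\min(p-1,\frac12)$ if $p>1$.

**Lemma 2.1.** *There are numbers $b=b(x,\gamma)\in[c,C]$ and matrices $M=M(x,\gamma)\ge0$, with $\gamma-M$ a nonnegative multiple of $vv^T$, such that as $|x|\to\infty$*
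$$\begin{aligned}E[\alpha(x+Z,x)Z]&=b\,\gamma\nabla\rho+O(t^{-1/2}),\\E[\alpha(x,x+Z)Z]&=-b\,\gamma\nabla\rho+O(t^{-1/2}),\end{aligned}\tag{2.2}$$
$$m_\gamma(x)=b\operatorname{tr}(M\nabla^2\rho)+O(t^{-1-\theta}).\tag{2.3}$$
*The rejection probability is at most some $\eta<1$ everywhere, and at least $c$ for large $|x|$.*

*Proof.* Let $\beta(u)=1\wedge e^u$, $a=pt^{p-1}\ge1$ and $\Delta=(t+S)^p-t^p$. On $G$ we have $\alpha(x+Z,x)=\beta(\Delta)$ and $\alpha(x,x+Z)=\beta(-\Delta)$.

If $p=1$ then $\Delta=aS$. If $p>1$ then $\Delta=aS(1+O(|S|/t))$ on $G$, and $|\beta'(u)|\le e^{-|u|}$ gives
$$|\beta(\pm\Delta)-\beta(\pm aS)|\le C\frac{aS^2}{t}e^{-a|S|/2}\le\frac C{at}=O(t^{-p}).$$
So in both cases we may replace $\Delta$ by $aS$ at a cost $O(t^{-1-\theta})$.

Let $\varphi$ be the density of $L$, and set
$$b=\tfrac12E[ae^{-a|L|}]=\tfrac12\int e^{-|u|}\varphi(u/a)\,du\in[c,C].$$
On $G$ we have $|S-L|\le\xi:=C\ell^2/t$. A monotone function $h$ with values in $[0,1]$ satisfies $\int|h(u+\xi)-h(u-\xi)|\,du\le2\xi$. Since $\varphi$ is bounded,
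$$E\big[(1+|Z|)\,|\beta(\pm aS)-\beta(\pm aL)|\big]=O(\ell^3/t).$$
Gaussian integration by parts gives $E[\beta(\pm aL)Z]=\pm b\gamma\nabla\rho$, which proves (2.2).

Also $\frac12\le E\beta(-aL)\le E\beta(-L)\le1-c$. This gives the rejection bounds for large $|x|$. On a bounded set the acceptance probability is bounded below, because $\pi$ is positive and continuous.

For (2.3), let $Q(z)=\frac12z^T\nabla^2\rho\,z$. We claim that, uniformly in $u$,
$$P(S>u)-P(L>u)=\varphi(u)\,E[Q(Z)\mid L=u]+O(t^{-3/2}).\tag{2.4}$$
Choose $C_1$ with $|S|,|L|\le C_1\ell$ on $G$. For $|u|>C_1\ell$, the left side and the main term are both $O(t^{-2})$.

For $|u|\le C_1\ell$ put $q=Q(uv+W)$, which is independent of $L$. On $G$, Taylor's formula gives
$$S=L+q+O(\ell|L-u|/t+\ell^3/t^2),\qquad |L-u|\le|L+q-u|+C\ell^2/t.$$
Hence
$$S-u=(L+q-u)(1+O(\ell/t))+O(\ell^3/t^2).$$
So on $G$ the variables $S-u$ and $L+q-u$ have the same sign unless $|L+q-u|\le C\ell^3/t^2$. This event has probability $O(\ell^3/t^2)$. Finally,
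$$P(L>u-q)=P(L>u)+\varphi(u)Eq+O(Eq^2),\qquad Eq^2=O(\ell^4/t^2),$$
and (2.4) follows.

The function $h(u)=\beta(au)-\beta(-au)$ is odd, with $h'(u)=ae^{-a|u|}$ and $\int h'=2$. Thus $Eh(L)=0$, and integrating (2.4) against $h'$ gives
$$Eh(S)=E[h'(L)Q(Z)]+O(t^{-3/2}).$$
This is (2.3), with
$$M=\frac{E[h'(L)ZZ^T]}{Eh'(L)}=\operatorname{Cov}(W)+\frac{E[h'(L)L^2]}{Eh'(L)}\,vv^T.$$
The last ratio is at most $\sigma^2$, because $h'$ decreases in $|u|$. Since $\gamma=\operatorname{Cov}(W)+\sigma^2vv^T$, the matrix $M$ has the stated form. □

**Lemma 2.2.** *For fixed $k\ge0$,*
$$\mathcal L_\gamma\rho^{-k}(x)\le b\sigma^2(K-k)\,t^{-k-1}+O(t^{-k-1-\theta}).$$
*Under (R), equality holds when $\gamma=\gamma^*(x)$.*

*Proof.* On $G$ we have $\rho(x+Z)^{-k}-t^{-k}=-kt^{-k-1}L+O(\ell^2t^{-k-2})$. By (2.1)–(2.3),
$$\mathcal L_\gamma\rho^{-k}(x)=b\,t^{-k-1}\big[t\operatorname{tr}(M\nabla^2\rho)-k\sigma^2+O(t^{-\theta})\big].$$
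Since $0\le M\le c_2I$ and $\sigma^2\ge c_1|\nabla\rho|^2$, condition (1.2) gives $t\operatorname{tr}(M\nabla^2\rho)\le K\sigma^2+O(1/t)$.

Under (R), $t\nabla^2\rho=I-\hat x\hat x^T$. If $\gamma=\gamma^*(x)$, then $v=\hat x$ and $\sigma^2=c_1$. Hence $t\operatorname{tr}(M\nabla^2\rho)=c_2(d-1)=K\sigma^2$. □

**Lemma 2.3.** *There are $\delta\in(0,1)$ and a ball $B_0=\{|x|\le R_0\}$ with the following property. If $\omega>0$, $\log\omega$ is $\delta$-Lipschitz on $\mathbb R$, and $\Omega'=\omega$, then for $x\notin B_0$*
$$E\big[\alpha(x,x+Z)\,(\Omega(t+S)-\Omega(t))\big]\le-c\,\omega(t),\tag{2.5}$$
$$E\big[\alpha(x+Z,x)\,(t+S)^{-K}(\Omega(t+S)-\Omega(t))\big]\ge c\,t^{-K}\omega(t).\tag{2.6}$$

*Proof.* We have $|\Omega(t+S)-\Omega(t)-\omega(t)S|\le\delta\,\omega(t)S^2e^{|S|}$. The factor $(t/(t+S))^K$ is always at most $(1+C|Z|)^K$, and on $G$ it is $1+O(\ell/t)$. By (2.2), the two expectations are
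$$\omega(t)[-b\sigma^2+O(\delta)+o(1)]\quad\text{and}\quad t^{-K}\omega(t)[b\sigma^2+O(\delta)+o(1)],$$
uniformly in $\omega$. Choose $\delta$ small and then $R_0$ large. □

Taking $\Omega(t)=e^{\delta t}$ in (2.5) gives a geometric drift condition of the usual kind (compare Jarner and Hansen [9] (2000)):
$$P_\gamma V\le\vartheta V+C1_{B_0},\qquad V=e^{\delta\rho},\quad\vartheta<1.\tag{2.7}$$
So under any scheme the chain visits $B_0$ infinitely often. Conditionally on the past at one visit, the time to the next has a uniformly geometric tail.

**Lemma 2.4.** *Let $\mathcal D$ be bounded and disjoint from $B_0$. Consider a chain that uses a covariance $\gamma(x)$ at $x\in\mathcal D$, and is killed if it makes a move from $x$ longer than $l(x)$, where $l$ is bounded. Let $T$ be its exit time from $\mathcal D$. Suppose $f$ is bounded on the union of the balls $B(x,l(x))$, $x\in\mathcal D$, and that on $\mathcal D$*
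$$\mathcal L'f(x):=E[\alpha(x+Z,x)f(x+Z);\,|Z|\le l(x)]-f(x)\,E\alpha(x,x+Z)\ge0.$$
*Then $f(x)/\pi(x)\le E_x[f(X_T)/\pi(X_T);\text{ not killed}]$ for $x\in\mathcal D$.*

*Proof.* The process $(f/\pi)(X_{n\wedge T})$, set to zero upon killing, is a bounded submartingale. By (2.7), the chain exits or is killed in finite time. □

### 2.2 The Adaptive Scheme

For the rest of Section 2 assume (R) and $d\ge2$. Given $y$ with $J=|y|$ large, put $e=\hat y$ and write
$$x=(J-s)e+x^\perp,\qquad x^\perp\cdot e=0.$$
Consider the cone $\mathcal C=\{0<s<\frac45J,\ |x^\perp|\le3\mu s\}$. For $x\in\mathcal C$, the vector
$$z=\frac{y-x}{|y-x|}-\hat x$$
has length at most $C\mu$. Define
$$\gamma^y(x)=\frac{c_1+c_2}2\Big(I+z\hat x^T+\hat xz^T-(z\cdot\hat x)\hat x\hat x^T\Big)\quad\text{on }\mathcal C,$$
and $\gamma^y=c_1I$ elsewhere. Fix $\mu\le\frac13$, depending only on $\Lambda$, so small that $\gamma^y(x)\in\mathcal Y$. For $x,x'\in\mathcal C$,
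$$\gamma^y(x)\hat x=\frac{c_1+c_2}2\,\frac{y-x}{|y-x|},\qquad\|\gamma^y(x')-\gamma^y(x)\|\le\frac{C|x'-x|}{s}.\tag{2.8}$$
Similarly, $\|\gamma^*(x')-\gamma^*(x)\|\le C|x'-x|/|x|$.

For $\epsilon>0$ we define two schemes. Each has a desired covariance $\Theta_n$. It obtains $\Gamma_n$ by moving $\Gamma_{n-1}$ along the segment towards $\Theta_n$, through the distance $\min(\epsilon,\|\Theta_n-\Gamma_{n-1}\|)$.

- In $\mathcal S(\epsilon)$, always $\Theta_n=\gamma^*(X_n)$.
- In $\mathcal S(\epsilon,y)$, $\Theta_n=\gamma^y(X_n)$ if the chain has reached $\{|x|\ge J/2\}$ since its last visit to $B_0$. Otherwise, and before the first visit to $B_0$, $\Theta_n=\gamma^*(X_n)$.

**Lemma 2.5.** *For each $\epsilon$ there are $\zeta(\epsilon)>0$ and $J(\epsilon)<\infty$ as follows. Let $J\ge J(\epsilon)$. Given the past at a visit to $B_0$, the probability of visiting $A$ before returning to $B_0$ is at least*

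*(i) $\zeta(\epsilon)\lambda_*(A)$ under $\mathcal S(\epsilon,y)$, if $|y|=J$ and $A\subset B(y,1)$;*

*(ii) $\zeta(\epsilon)\lambda_{\rm rad}(A)$ under $\mathcal S(\epsilon)$, if $A\subset\{J\le|x|<J+1\}$ is rotation invariant.*

*Proof.* In this proof constants may depend on $\epsilon$, but not on $J$, $y$ or $A$. The numbers $R$ and $N$ below are large constants, and $J$ is large in terms of them.

After $k_\epsilon=\lceil(c_2-c_1)/\epsilon\rceil$ consecutive rejections we have $\Gamma_n=\Theta_n$. By Lemma 2.1, at any sufficiently distant point this happens with probability at least $c$.

**Step 1: leaving $B_0$.** Require the first move to land in $\{2R\le|x|\le3R\}$, and to be followed by $k_\epsilon$ rejections. On this event, the law of the position dominates $c$ times Lebesgue measure on that annulus. It suffices to continue from the latter measure, which is rotation invariant.

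**Step 2: gaining the factor $J^K$.** We apply Lemma 2.4 with $\gamma=\gamma^*$ and
$$\mathcal D=\{R<|x|<J/2\},\qquad l(x)=|x|^{1/2},\qquad f=R^{-\theta/2}\rho^{-K}-\rho^{-K-\theta/2}.$$
An allowed move changes $\gamma^*$ by at most $CR^{-1/2}\le\epsilon$. So the adaptive chain does use $\gamma^*(X_n)$ until it exits or is killed.

Since $|f|\le1$, Lemma 2.2 gives
$$\mathcal L'f\ge c\,t^{-K-1-\theta/2}-Ct^{-K-1-\theta}-P(|Z|>t^{1/2}),$$
with constants independent of $R$. This is nonnegative on $\mathcal D$ when $R$ is large.

We have $f\le0$ on $\{|x|\le R\}$ and $f\le\rho^{-K}$ everywhere, while $f/\pi\ge c$ on the starting annulus. Therefore
$$E\big[1/\pi(X_T);\ \text{not killed},\ J/2\le|X_T|\le J/2+\sqrt J\,\big]\ge cJ^K.\tag{2.9}$$
In case (i), require also that $|\hat X_T-e|\le\mu/8$. By rotation invariance this costs a constant factor in (2.9). In both cases, require $k_\epsilon$ further rejections, at the cost of another constant factor.

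**Step 3: approaching $A$.** In case (i), use $\gamma=\gamma^y$ and the coordinates $s,x^\perp$ above. In case (ii), use $\gamma=\gamma^*$, $s=J-|x|$ and $x^\perp=0$. Put
$$F(x)=1-\frac{|x^\perp|^2}{\mu^2s^2}-\frac{3s}{2J}+s^{-\theta/2},\qquad\mathcal D=\{s>N,\ F>0\},\qquad l(x)=s^{1/2},$$
where $N^{-\theta/2}\le\frac18$.

At the end of Step 2 we have $|x^\perp|\le\mu s/4$ and $N<s\le\frac{129}{256}J$. So the starting point lies in $\mathcal D$ and has $F\ge\frac18$.

On $\mathcal D$ we have $s<\frac34J$, $|x|\ge J/4\ge s/3$ and $|x^\perp|\le2\mu s$. If $N$ is large, then in case (i) the ball $B(x,l(x))$ lies in $\mathcal C$. In both cases an allowed move changes $\gamma$ by at most $CN^{-1/2}\le\epsilon$, so the adaptive chain again follows $\gamma(X_n)$.

On $B(x,l(x))$ we have $|\nabla F|\le C/s$ and $\|\nabla^2F\|\le C/s^2$. Also $m_\gamma\ge-C|x|^{-1-\theta}$ by (2.3), because $M$ and $\nabla^2\rho$ are nonnegative definite. Taylor's formula and (2.2) now give
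$$\mathcal L'F\ge b\,\nabla F\cdot\gamma\hat x-Cs^{-1-\theta}\quad\text{on }\mathcal D.$$
In the direction $\gamma\hat x$, the ratio $|x^\perp|/s$ is constant and $s$ decreases at a rate at least $c$. This follows from (2.8) in case (i), and from $\gamma^*\hat x=c_1\hat x$ in case (ii). Hence $\nabla F\cdot\gamma\hat x\ge cs^{-1-\theta/2}$. These constants do not depend on $N$, so $\mathcal L'F\ge0$ for large $N$.

Call an exit *successful* if the chain has not been killed and $F>0$ at the exit point $X'$. Then $N/2\le s\le N$, $|x^\perp|\le N$ and $F\le2$ at $X'$. By Lemma 2.4, from each starting point $x$ of this step,
$$E_x[1/\pi(X');\text{ successful}]\ge\frac1{16\,\pi(x)}.$$
Together with Step 2, this yields
$$E[1/\pi(X');\text{ Steps 1–3 succeed}]\ge cJ^K.\tag{2.10}$$
On this event the chain has not returned to $B_0$.

**Step 4: the last move.** In case (i), $|X'-y|\le2N$ and $|X'|^2\le(J-N/2)^2+N^2\le(J-1)^2$. So $\pi\le\pi(X')$ on $A$, and for every $\gamma$,
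$$P_\gamma(X',A)\ge c\,\pi(A)/\pi(X').$$
In case (ii), $J-N\le|X'|\le J$. By rotation invariance, the part of $A$ within distance $N+3$ of $X'$ has $\pi$-measure at least $cJ^{1-d}\pi(A)$. Hence
$$P_\gamma(X',A)\ge cJ^{1-d}\pi(A)/\pi(X').$$
Combining these bounds with (2.10) proves the lemma. □

### 2.3 The Proof Of Theorem 2.1

*Proof.* We first pass from excursions to averages. Let $T_1<T_2<\cdots$ be the visits to $B_0$. By (2.7), $E[(T_{k+1}-T_k)^2\mid\mathcal G_{T_k}]\le C$. Suppose $h\ge0$ is bounded and, for every $k$,
$$E\Big[\sum_{T_k<i\le T_{k+1}}h(X_i)\,\Big|\,\mathcal G_{T_k}\Big]\ge u.$$
The martingale strong law, applied to these sums and to $T_{k+1}-T_k$, gives $\liminf\bar h_n\ge u/C$ a.s.

After decreasing $\zeta(\epsilon)$, Lemma 2.5 therefore gives the following from any starting values. Under $\mathcal S(\epsilon,y)$, with $|y|\ge J(\epsilon)$ and $A\subset B(y,1)$,
$$\liminf_n\frac1n\sum_{i\le n}1_A(X_i)\ge\zeta(\epsilon)\lambda_*(A)\quad\text{a.s.}\tag{2.11}$$
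Under $\mathcal S(\epsilon)$, for radial $g\ge0$,
$$\liminf_n\bar g_n\ge\zeta(\epsilon)\int_{|x|\ge J(\epsilon)}g\,d\lambda_{\rm rad}\quad\text{a.s.}\tag{2.12}$$
For (2.12), apply Lemma 2.5(ii) to the level sets of $g\wedge N$ in each shell, sum over shells, and let $N\to\infty$.

Now assume the hypothesis of (i). For any $u>0$ there is a set $A$ with $(\lambda+\pi)(A)<u\lambda_*(A)$. Split it into countably many sets of diameter less than one. One piece satisfies the same inequality, and so contains a point $y$ with $\rho(y)^K>1/u$.

Thus, with $a_k=2k/\zeta(1/k)$, we can choose $A_k\subset B(y_k,1)$ such that
$$|y_k|\ge k\vee J(1/k),\qquad(\lambda+\pi)(A_k)<2^{-k}\lambda_*(A_k)/a_k .$$
The function
$$g=\sum_k\frac{a_k}{\lambda_*(A_k)}1_{A_k}\tag{2.13}$$
is locally bounded and has $(\lambda+\pi)(g)\le1$. By (2.11), the scheme $\mathcal S_k=\mathcal S(1/k,y_k)$ gives $\liminf\bar g_n\ge2k$ a.s. In case (ii) the same holds for $\mathcal S_k=\mathcal S(1/k)$, because the integral in (2.12) is infinite.

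Finally we join the schemes. Set $n_0=0$. Having defined the process up to time $n_{k-1}$, continue with $\mathcal S_k$ up to a deterministic time $n_k$ so large that $P(\bar g_{n_k}\le k)\le2^{-k}$. In this period $\Gamma_n$ moves by at most $1/k$ per step. By the Borel-Cantelli lemma, $\bar g_{n_k}\to\infty$ a.s. □

## 3 The Law Of Large Numbers For Adaptive Random Walk Metropolis

We treat two cases together:

- the *general case*, where (T) holds, $\nu=\lambda_*$ and $\mathsf m(dx)=dx$;
- the *radial case*, where (R) holds, $\nu=\lambda_{\rm rad}$, $\mathsf m(dx)=\rho(x)^{1-d}dx$, and the functions $g,h$ are radial.

In both cases $\nu=\psi\,\mathsf m\ge\pi$, where $\psi=\rho^K\pi$ is bounded.

**Theorem 3.1.** *In either case, let $\nu(|g|)<\infty$.*

*(i) For every scheme, diminishing or not,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n|g(X_i)|\le C\,\nu(|g|)\quad\text{a.s.}$$
*The constant does not depend on $g$, the scheme or the starting values.*

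*(ii) If $\bar D_n=n^{-1}\sum_{i<n}D_i\to0$ in probability, then $\bar g_n\to\pi(g)$ in probability. If $\bar D_n\to0$ a.s., then $\bar g_n\to\pi(g)$ a.s.*

**Remark:** The hypotheses in (ii) are the weak and strong waning conditions of Laitinen and Vihola [10] (2024). Condition (b) implies the first, since $D_n\le1$.

The proof has three steps.

**Step 1:** Bound the occupation measure of an excursion, uniformly over schemes. This takes the place of the density bound in [13, Lemma 4.9].

**Step 2:** Prove (ii) for bounded $g$, by the block comparison of [11].

**Step 3:** Prove (i) by truncating both the values of $g$ and its integrals over shells.

### 3.1 Two Lemmas

Call $i\ge1$ a *move* if $X_i\ne X_{i-1}$. Let $\tau$ be the first move with $X_\tau\in B_0$. It is finite a.s., by (2.7) and $\eta<1$. For $h\ge0$ put
$$\mathcal Hh(x)=\int\Big(1\wedge\frac{\psi(y)}{\psi(x)}\Big)h(y)\,\mathsf m(dy).$$

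**Lemma 3.1.** *If $R_0$ is large enough, then for every scheme started at $x$,*
$$E\sum_{i=0}^{\tau-1}h(X_i)\le C\big(h(x)+\mathcal Hh(x)\big),\qquad Eh(X_\tau)\le C\,\mathcal Hh(x).\tag{3.1}$$
*If $x\in B_0$, then for all $u>0$,*
$$P(\psi(X_i)\le u\text{ for some }i<\tau)\le Cu.\tag{3.2}$$

*Proof.* For real $j$ let
$$\omega_j(t)=e^{-\delta|t-j|},\qquad\Omega_j(t)=\int_{-\infty}^t\omega_j,\qquad\chi_j=1+2/\delta-\Omega_j\in[1,C].$$
Define
$$f_j=\rho^{-K}\chi_j(\rho)+\rho^{-K-\theta/2},\qquad V_j=f_j/\pi.$$
Then $1/\psi\le V_j\le C/\psi$. By (2.1),
$$\mathcal L_\gamma f_j=\chi_j(t)\,\mathcal L_\gamma\rho^{-K}+\mathcal L_\gamma\rho^{-K-\theta/2}-E\big[\alpha(x+Z,x)(t+S)^{-K}(\Omega_j(t+S)-\Omega_j(t))\big].$$
By Lemma 2.2, the first two terms sum to at most $Ct^{-K-1-\theta}-ct^{-K-1-\theta/2}$. This is negative outside $B_0$ if $R_0$ is large. With (2.5) and (2.6) we obtain, uniformly in $j$,
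$$\begin{aligned}P_\gamma V_j&\le V_j-c\,\omega_j(\rho)/\psi+C1_{B_0},\\P_\gamma[\Omega_j(\rho)]&\le\Omega_j(\rho)-c\,\omega_j(\rho)+C1_{B_0}.\end{aligned}\tag{3.3}$$

Before $\tau$, the chain can be in $B_0$ only during its initial stay at $x$. Every stay at a point has conditional mean length at most $1/(1-\eta)$. Optional stopping in the first line of (3.3), followed by Markov's inequality, gives (3.2). Summing both lines up to $\tau$ gives
$$E\sum_{i<\tau}\frac{\omega_j(\rho(X_i))}{\psi(X_i)}\le\frac C{\psi(x)},\qquad E\sum_{i<\tau}\omega_j(\rho(X_i))\le C.\tag{3.4}$$

Next we claim that, for all $x'$,
$$\int_{y\ne x'}P_\gamma(x',dy)h(y)\le C\int\omega_{\rho(y)}(\rho(x'))\Big(1\wedge\frac{\psi(y)}{\psi(x')}\Big)h(y)\,\mathsf m(dy).\tag{3.5}$$
Put $r=|\rho(x')-\rho(y)|$. Since $\rho$ is Lipschitz, the proposal density is at most $Ce^{-cr^2}e^{-c|y-x'|^2}$. Also
$$\frac{\pi(y)}{\pi(x')}\le(1+r)^K\frac{\psi(y)}{\psi(x')},\qquad(1+r)^Ke^{-cr^2}\le Ce^{-\delta r}.$$
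This proves (3.5) in the general case.

In the radial case, all factors except $e^{-c|y-x'|^2}$ are radial in $y$. The average of that factor over the sphere of radius $|y|$ is at most $C\rho(y)^{1-d}$, because a sphere has bounded area inside each unit cube. This proves (3.5) there too.

Apply (3.5) at $x'=X_i$ for $i<\tau$, and use (3.4) with $j=\rho(y)$. We get
$$E\sum_{i=1}^\tau h(X_i)1\{i\text{ is a move}\}\le C\,\mathcal Hh(x).$$
Since $\tau$ is a move and stays have bounded conditional mean length, (3.1) follows. □

The proof uses only (1.1), so the lemma also holds conditionally on the past at any finite stopping time.

**Lemma 3.2.** *Theorem 3.1(ii) holds for bounded $g$.*

*Proof.* Assume $|g|\le1$ and $\pi(g)=0$. On any fixed ball, $P_\gamma(x,dy)\ge c\,dy$. This minorization and the drift (2.7) imply
$$\|P_\gamma^k(x,\cdot)-\pi\|\le Cr^kV(x),$$
with $C$ and $r<1$ independent of $\gamma$; see [5, Lemma 2.3]. Expanding the square and using (2.7), a Markov chain with kernel $P_\gamma$ started at $x$ has $E\bar g_N^2\le CV(x)/N$.

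For the adaptive chain put
$$Y_k=\Big|\frac1N\sum_{i=kN+1}^{kN+N}g(X_i)\Big|,\qquad D'_k=\sum_{i=kN}^{kN+N-1}D_i,\qquad U_k=V(X_{kN})^{1/2}.$$
Replace the kernels in the $k$th block by $P_{\Gamma_{kN}}$, one at a time, starting from the last. Each replacement changes $E[Y_k\mid\mathcal G_{kN}]$ by at most $E[D'_k\mid\mathcal G_{kN}]$. Hence
$$E[Y_k\mid\mathcal G_{kN}]\le CN^{-1/2}U_k+N\,E[D'_k\mid\mathcal G_{kN}].$$

By (2.7), $\sup_kEU_k^2<\infty$ and $E[U_{k+1}\mid\mathcal G_{kN}]\le\vartheta^{1/2}U_k+C$, with $C$ independent of $N$. The martingale strong law gives $\limsup_n n^{-1}\sum_{k<n}U_k\le C$ a.s. Applying it also to $Y_k$ and $D'_k$, we find that for each $N$
$$|\bar g_n|\le CN^{-1/2}+N^2\bar D_n+o(1)\quad\text{a.s.}$$
Both assertions follow. □

### 3.2 The Proof Of Theorem 3.1

*Proof.* Let $\tau_1<\tau_2<\cdots$ be the moves that land in $B_0$. For $n\ge2$ and $h\ge0$, define the sum over the $n$th cycle,
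$$\xi_n(h)=\sum_{\tau_n\le i<\tau_{n+1}}h(X_i).$$
On $B_0$ we have $\mathcal Hh\le C\nu(h)$. Apply the first part of (3.1) at time $\tau_n$ and the second at time $\tau_{n-1}$. This gives
$$E[\xi_n(h)\mid\mathcal G_{\tau_{n-1}}]\le C\nu(h).\tag{3.6}$$
To bound the second moment, expand the square and apply (3.1) at the earlier of the two times. Then (3.6) gives
$$\begin{aligned}E\xi_n(h)^2&\le C\,E\xi_n\big(h\,(h+\mathcal Hh)\big)\\&\le C\nu(h^2)+C\iint\big(\psi(x)\wedge\psi(y)\big)h(x)h(y)\,\mathsf m(dx)\,\mathsf m(dy).\end{aligned}\tag{3.7}$$

Now take $h=|g|$. For $j\in\mathbb Z$ let
$$\Sigma_j=\{2^{-j-1}<\psi\le2^{-j}\},\qquad H_j=\int_{\Sigma_j}h\,d\mathsf m.$$
Then $\sum_j2^{-j}H_j\le2\nu(h)$. We extend Kolmogorov's truncation by also removing whole shells:
$$E_n=\{h>n\}\cup\bigcup_{j:\,H_j>n}\Sigma_j,\qquad h_n=h1_{E_n^c}.$$
In the radial case all these sets and functions are radial. By (3.6) and (3.2),
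$$\sum_nP(\text{cycle }n\text{ meets }E_n)\le C\sum_n\nu(h>n)+C\sum_n\sum_{j:\,H_j>n}2^{-j}\le C\nu(h).$$
So almost surely $\xi_n(h)=\xi_n(h_n)$ for all large $n$.

Next use $2^{-\max(i,j)}=2^{-|i-j|/2}\,2^{-i/2}\,2^{-j/2}$ and the Cauchy-Schwarz inequality in (3.7):
$$E\xi_n(h_n)^2\le C\nu(h^21_{h\le n})+C\sum_{j:\,H_j\le n}2^{-j}H_j^2.$$
Since $\sum_{n\ge u}n^{-2}\le2/u$, it follows that
$$\sum_nn^{-2}E\xi_n(h_n)^2\le C\nu(h)<\infty.$$

The variables $\xi_n(h_n)-E[\xi_n(h_n)\mid\mathcal G_{\tau_{n-1}}]$ are martingale differences along even $n$, and also along odd $n$. The martingale strong law and (3.6) give
$$\limsup_n\frac1n\sum_{k=2}^n\xi_k(h)\le C\nu(h)\quad\text{a.s.}$$
Since $\tau_{n+1}>n$ and $\tau_2<\infty$, this proves (i).

For (ii), write $g=g1_{|g|\le N}+g1_{|g|>N}$. Lemma 3.2 applies to the first part. By (i) and $\pi\le\nu$, the second part contributes an error whose upper limit is a.s. at most $C\nu(|g|1_{|g|>N})$. Let $N\to\infty$. □

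### 3.3 The Answer To Question 2

*Proof of Theorem 1.2.* Sufficiency follows from Theorem 3.1(ii). For $d\ge2$, necessity follows from Theorem 2.1(i). For $d=1$ the condition always holds, because $\lambda_*=\pi$. □

Theorems 2.1(ii) and 3.1 also decide the matter for each individual nonnegative radial function.

**Corollary 3.2.** *Assume (R), and let $g(x)=g_0(|x|)\ge0$ with $\pi(g)<\infty$. The WLLN holds for $g$ under every scheme satisfying (b) if and only if*
$$\int_1^\infty g_0(r)\,e^{-r^p}\,r^{\Lambda(d-1)}\,dr<\infty.$$

This is the ordinary integrability condition with the dimension $d$ replaced by $1+\Lambda(d-1)$.

**Remark:** We have proved that $\lambda_*$ is smallest only under (R). For other targets in (T) it is admissible, but we do not claim that it is smallest. The schemes of Section 2 are designed to fail, so they limit what can be deduced from (b). They say nothing against the particular recursion of [8].

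### 3.4 Applications

We first express the answer through moments of $g$ alone.

**Corollary 3.3.** *Assume (R) and let $s\ge0$. The WLLN holds for all schemes satisfying (b) and all $g$ with $\pi\big(|g|\log^s(2+|g|)\big)<\infty$ if and only if $s\ge\Lambda(d-1)/p$.*

*Proof.* The integral of $|g|$ under $\lambda_*$ over $\{|g|\le e^{\rho^p/2}\}$ is always finite. On the complement, $\rho^K\le(2\log|g|)^{K/p}$. So $s\ge K/p$ is sufficient.

If $s<K/p$, then $d\ge2$. In (2.13) take disjoint balls $A_k=B(y_k,1)$ with $|y_k|\ge J(1/k)$. The proof of Theorem 2.1 shows that $g$ is bad. If $|y_k|$ grows fast enough, then $\log(2+g)\le C|y_k|^p$ on $A_k$, and
$$\pi\big(g\log^s(2+g)\big)\le C\sum_ka_k|y_k|^{ps-K}<\infty.\qquad\square$$

Functions close to the limit of integrability also occur in practice. The estimator of Gelfand and Dey [6] (1994) for an inverse normalizing constant averages the ratio of a chosen probability density to the unnormalized target. For a fixed kernel $P_\gamma$ it is always consistent.

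Take a standard Gaussian target, and choose the spherical Student density with $q$ degrees of freedom. By Corollary 3.2, the estimator is consistent under every diminishing adaptation if and only if
$$q>(\Lambda-1)(d-1).$$
For example, when $d=2$ and $I\le\gamma\le2I$, the smooth $\pi$-integrable function $e^{|x|^2/2}(1+|x|^2)^{-3/2}$ is bad.

## 4 The Answer To Question 1

We return to a general state space with measurable singletons. The hypotheses of Theorem 1.1 imply (a), by [13, Lemma 4.5]. As in [13, Lemma 4.8], we assume that there are no atoms. The condition $\lambda(|g|)<\infty$ can then be dropped for chains started where the target density is positive.

**Theorem 4.1.** *Consider Metropolis-Hastings kernels with proposal densities $f_\gamma\le F$ with respect to a finite measure $\lambda$, and an atomless target $\pi=w\lambda$. Assume (a), (b), and $X_0=x_0$ with $w(x_0)>0$. Then the WLLN holds for every $g$ with $\pi(|g|)<\infty$.*

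*Proof.* By (a), there is $N$ with $P_\gamma^N(x,\{x\})\le\frac12$ for all $x,\gamma$. So all rejection probabilities are at most $\eta=2^{-1/N}$.

The chain stays in $\{w>0\}$. The accepted part of $P_\gamma(x,\cdot)$ has $\lambda$-density at most $f_\gamma(y,x)w(y)/w(x)\le Fw(y)/w(x)$. Hence the law $A^{(n)}$ of $X_n$ satisfies
$$A^{(n+1)}\le\eta A^{(n)}+F\,E[1/w(X_n)]\,\pi.$$

Since $\lambda$ is finite, we can choose $u\in(0,w(x_0))$ with $F\lambda(0<w<u)\le(1-\eta)/2$. Put $C_*=2F/(u(1-\eta))$. We show by induction that $A^{(n)}\le\delta_{x_0}+C_*\pi$.

This holds for $n=0$. If it holds for $n$, then
$$F\,E[1/w(X_n)]\le F/u+C_*F\lambda(0<w<u)\le(1-\eta)C_*,$$
so it holds for $n+1$.

For $r>|g(x_0)|$ it follows that
$$E\big[|g(X_n)|1_{|g(X_n)|>r}\big]\le C_*\,\pi(|g|1_{|g|>r})\quad\text{for every }n.$$
Apply the WLLN of [11] to $g1_{|g|\le r}$, and let $r\to\infty$. □
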